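\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\om}{\langle\omega\rangle}

\begin{document}
\title{Minimax Optimality of the Nonconvex Alternating\\ Direction Method for Image Deblurring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence theorems for the nonconvex alternating direction method of multipliers (ADMM) usually guarantee a stationary point. They do not say how far this point is from the true signal, or whether a nonconvex regularizer does better than a convex one. In this paper we answer both questions for the deblurring of noisy $N\times N$ images of bounded variation, under a blur of order $\nu>0$. We consider ADMM for the $\ell_q$ gradient model, started at zero, with a fixed regularization parameter and a geometrically increasing penalty. For $\max(0,1-\nu)\le q\le 2/(2+\nu)$, it attains the minimax mean squared error $N^{-1/(1+\nu)}$, up to logarithms, in $O(\log N)$ iterations. For larger $q$ we determine its exact error exponent, which decreases strictly up to $q=1$. We also show that no symmetric convex function of the gradient, used as a regularizer, improves on the exponent for $q=1$, even if it is chosen with knowledge of the image and the noise. Hence nonconvex ADMM is more accurate than all these convex models by a power of $N$.
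\end{abstract}

\section{Introduction}

A standard way to restore an image $x^*$ from data $b=Dx^*+\xi$ is to consider the composite problem
\begin{align}\label{p1}
\min\ \tfrac12\|Dx-b\|^2+\lambda\|y\|_q^q\qquad \mathrm{s.t.}\ Ax=y,
\end{align}
where $D$ is the observation operator, $\xi$ is noise, $A$ is the discrete gradient and $0\le q\le1$. For $q=1$ this is a total variation (TV) model \cite{rof}. For $q<1$ it is nonconvex.

The augmented Lagrangian of \eqref{p1} is
\[
\mathcal L_\alpha(x,y,p)=\tfrac12\|Dx-b\|^2+\lambda\|y\|_q^q+\ip{p}{Ax-y}+\tfrac\alpha2\|Ax-y\|^2 ,
\]
and the iteration studied here is
\begin{align}
y^{k+1}&\in\arg\min_y \mathcal L_{\alpha_k}(x^k,y,\kappa p^k),\label{A1}\\
x^{k+1}&=\arg\min_x \mathcal L_{\alpha_k}(x,y^{k+1},\kappa p^k),\label{A2}\\
p^{k+1}&=\kappa p^k+\alpha_k(Ax^{k+1}-y^{k+1}),\qquad \alpha_k=\alpha_0\rho^k,\label{A3}
\end{align}
with a fixed $\rho>1$. The choice $\kappa=1$ is ADMM. The choice $\kappa=0$ is half-quadratic splitting with continuation \cite{wyyz}, which Krishnan and Fergus \cite{kf} applied to deblurring with $q=1/2$ and $q=2/3$. When $D$ is a convolution, one iteration consists of a scalar thresholding and a few fast Fourier transforms.

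For a large fixed penalty and a surjective $A$, convergence of bounded ADMM sequences to a stationary point was proved by Li and Pong \cite{lp}. Wang, Xu and Xu \cite{wxx} proved it for the Bregman ADMM and sub-analytic functions. They also compared the cases $q=1/2$ and $q=1$ of \eqref{p1} in a one-dimensional experiment, and the error with respect to the true signal favored $q=1/2$. Their theorems do not explain this observation, which is the starting point of our work.

The convergence theory was later broadened and sharpened \cite{wyz,tp}. Recently, Lin et al.\ \cite{lycm} replaced surjectivity by a subtransversality condition, for Lipschitz regularizers. These results concern stationarity, which gives no useful error bound for \eqref{p1}: if $q<1$, the best constant image is stationary whatever the data. Barber and Sidky \cite{bs} do bound the distance of nonconvex ADMM iterates to a target, but they assume restricted strong convexity. With a rapidly growing penalty, convergence follows from the summability of the thresholds \cite{swd}, and this argument does not locate the limit.

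On the statistical side, TV regularization is minimax optimal up to logarithms for image denoising \cite{hr,swt}. For inverse problems, Donoho \cite{don} obtained optimal rates by wavelet thresholding with a different threshold on each scale. For bounded images of bounded variation, del \'Alamo and Munk \cite{am} found the minimax rate and attained it by a convex program with multiscale constraints on the residual. We know of no such guarantee for a splitting method applied to the nonconvex problem \eqref{p1}.

In this paper we determine the accuracy of \eqref{A1}--\eqref{A3} on $N\times N$ images, when $D$ damps the frequency $\omega$ by a factor of order $|\omega|^{-\nu}$. Put
\begin{equation}\label{gam}
q_*=\frac{2}{2+\nu},\qquad \frac1{\gamma_q}=1+\nu+\frac{\max\{(2+\nu)q-2,\,0\}}{4\nu+2q}.
\end{equation}
First, for $q\ge1-\nu$ we prove that the mean squared error is at most $N^{-\gamma_q}$, up to logarithms, after $O(\log N)$ iterations and at all later ones (Theorem~\ref{T1}). This is the minimax rate when $q\le q_*$. At $q=q_*$, one choice of parameters adapts to the contrast and the variation of the image (Theorem~\ref{T2}). Second, we show that no choice of $\lambda$, $\alpha_0$ and stopping time improves $\gamma_q$, so that $q_*$ is a true transition (Theorem~\ref{T3}). Third, we show that no symmetric convex gradient regularizer improves $\gamma_1$, which is smaller than $\gamma_q$ for every $q<1$ (Theorem~\ref{T4}).

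Our analysis uses neither a descent function nor surjectivity of $A$, which fails in two dimensions. The main idea is that iteration $k$ acts on the spatial scale $\alpha_k^{1/(2+2\nu)}$, and that $q$ determines how the threshold varies with this scale. For $q=q_*$ the threshold follows the noise level exactly, as it does by design in \cite{don}. Unlike wavelet coefficients, however, the scales interact through a discontinuous map, so errors could multiply at each iteration. A covering argument rules this out.

Section II fixes the notation and the assumptions. Section III contains the upper and lower bounds. Section IV specializes them to half and soft thresholding.

\section{Preliminaries}

Throughout, $N$ is a large power of two, $h=1/N$ and $L=\log N$. Positive constants $c,C$ may depend on the fixed quantities in Assumption~\ref{j1} and on the exponent $\gamma$ used in the lower bounds. They never depend on $N$, $x^*$, $\lambda$ or $\alpha_0$. We write $X\asymp Y$ if $cY\le X\le CY$, and
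\[
X\lesssim Y\quad\text{if}\quad X\le CL^CY .
\]

\subsection{Images and convolutions}

Images are real functions on $\Gamma=(h\mathbb Z/\mathbb Z)^2$. We put $\int f=h^2\sum_{t\in\Gamma}f(t)$, and use this measure for inner products, convolutions and the Hilbert norm $\|\cdot\|$. The gradient $A=(A_1,A_2)$ is given by $A_ix(t)=(x(t+h\mathbf e_i)-x(t))/h$. For a vector field $y$ we set $\|y\|_q^q=\int(|y_1|^q+|y_2|^q)$, with $|0|^0=0$. Distances on $\Gamma$ and pointwise lengths $|y(t)|$ are taken in the maximum norm. The class of images is
\[
\mathcal B=\{x:\ \|x\|_\infty\le1,\ \|Ax\|_1\le1\}.
\]

Let $\hat f(\omega)=\int f e^{-2\pi \mathrm i\omega\cdot t}$ for $\omega\in\mathbb Z^2/N\mathbb Z^2$. We write $|\omega|$ for the distance from $\omega$ to $N\mathbb Z^2$, and $\om=1+|\omega|$. The convolution operator with symbol $\mu$ has kernel $\sum_\omega\mu(\omega)e^{2\pi\mathrm i\omega\cdot t}$. The symbol of $A$ satisfies $|\hat A|\asymp|\omega|$ and $|\partial^\beta\hat A|\le C_\beta\om^{1-|\beta|}$. We need the discrete form of a classical estimate \cite{stein}.

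\begin{lemma}\label{ker}
Let $a\ge0$ and let $n>a+2$ be an integer. Suppose that $\mu$ is smooth and $N\mathbb Z^2$-periodic on $\mathbb R^2$, with $|\partial^\beta\mu|\le\om^{a-|\beta|}$ for $|\beta|\le n$. Then its kernel is bounded by $C(h+|t|)^{-2-a}$. In particular, if $a=0$, the kernel has $\ell_1$ norm at most $CL$.
\end{lemma}

\begin{proof}
Split $\mu$ smoothly into pieces supported where $\om\asymp2^j$, with $1\le 2^j\le CN$. Summing by parts $n$ times bounds the kernel of the $j$th piece by $C2^{j(2+a)}(1+2^j|t|)^{-n}$. Now sum over $j$.
\end{proof}

\subsection{Thresholding}

The step \eqref{A1} is a coordinatewise thresholding. Only the following well-known properties will be used.

\begin{proposition}\label{thr}
Let $c_q=\inf_{z>0}(z/2+z^{q-1})$ and $\tau=c_q(\lambda/\alpha)^{1/(2-q)}$. Every minimizer $y\in\mathbb R$ of $\lambda|y|^q+\frac\alpha2(y-u)^2$ satisfies
\[
|y|\le|u|,\qquad |u-y|\le\tau,\qquad y=0\ \text{ if }|u|<\tau .
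\]
\end{proposition}

\begin{proof}
By scaling and symmetry, let $\lambda=\alpha=1$ and $u\ge0$. Clearly $0\le y\le u$. The value at $z>0$ minus the value at $0$ is $z(z/2+z^{q-1}-u)$. Thus $y=0$ if $u<c_q$, and $y=0$ only if $u\le c_q$. If $y>0$, then $u-y=qy^{q-1}$, which settles the case $q=1$. For $q<1$, the inequality $y/2+y^{q-1}\le u$ gives $(1-q)y^{q-2}\le1/2$. This means $y\ge z_*$, where $z_*$ attains $c_q$. Hence $u-y\le z_*^{q-1}\le c_q$.
\end{proof}

\subsection{Basic assumption}

\begin{assumption}\label{j1}
Fix $\nu>0$, $\sigma>0$, $\rho>1$, $\kappa\in\{0,1\}$ and $\max(0,1-\nu)\le q\le1$.
\begin{itemize}
\item[(a)] $D$ is a real convolution operator, and $m=|\hat D|^2$ extends to a smooth $N\mathbb Z^2$-periodic function with $m\ge c\om^{-2\nu}$ and $|\partial^\beta m|\le C_\beta\om^{-2\nu-|\beta|}$ for all $\beta$.
\item[(b)] $b=Dx^*+\xi$, where the $\xi(t)$ are independent $\mathcal N(0,\sigma^2)$ variables.
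\item[(c)] $x^0=0$, $p^0=0$, and $\lambda,\alpha_0>0$ are deterministic. Ties in \eqref{A1} are broken by any measurable rule.
\end{itemize}
\end{assumption}

Condition (a) holds for the blurs $D=(I+A^\top A)^{-\nu/2}$. By (b), if $F$ is a real convolution operator with symbol $\mu$, then $F\xi(t)$ is a centered Gaussian variable and
\begin{equation}\label{var}
\E|F\xi(t)|^2=\sigma^2h^2\sum\nolimits_\omega|\mu(\omega)|^2 .
\end{equation}

Put $s=1+\nu$ and $\theta=2s/(2-q)$, and fix an integer $n>2s+2$. The \emph{scale} and the \emph{threshold} of iteration $k$ are
\[
\ell_k=\alpha_k^{1/(2s)},\qquad \tau_k=c_q(\lambda/\alpha_k)^{1/(2-q)}=\tau_0(\ell_0/\ell_k)^\theta .
\]
Choosing $(\alpha_0,\lambda)$ is the same as choosing $(\ell_0,\tau_0)$. Our range of $q$ gives $2\le\theta\le2s$. Moreover $q\le q_*$ is equivalent to $\theta\le s+1$, and \eqref{gam} becomes
\begin{equation}\label{gam2}
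\frac1{\gamma_q}=\max\Big\{s,\ s+\frac12-\frac{s}{2\theta-2}\Big\}.
\end{equation}

\section{Convergence Analysis}

Assumption~\ref{j1} is in force throughout this section. Let $v=D^{-1}b$, $Q=(D^\top D)^{-1}$, $H=AQA^\top$, and
\[
T_k=(I+\alpha_kH)^{-1},\qquad S_k=(I+\alpha_kQA^\top A)^{-1},\qquad G_k=\alpha_kS_kQA^\top .
\]
The operators $T_k$ and $S_k$ lie between $0$ and $I$. They satisfy $T_kA=AS_k$ and $QA^\top T_k=S_kQA^\top$. The symbol of $S_k$ is $(1+\alpha_k\eta)^{-1}$, where $\eta=\hat A^*\hat A/m\asymp|\omega|^{2s}$ for $|\omega|\ge1$. The symbol of $G_k$ vanishes at $0$, and at the other frequencies
\begin{equation}\label{G}
|\hat G_k(\omega)|\le C|\omega|^{-1}\min\{1,(\ell_k|\omega|)^{2s}\}\le C\ell_k .
\end{equation}
The input and the residual of the thresholding are denoted by
\[
u^k=Ax^k+\kappa p^k/\alpha_k,\qquad r^k=u^k-y^{k+1}.
\]
Thus $\|r^k\|_\infty\le\tau_k$ and $y^1=0$. The last assertion of the next lemma is the summability argument known from \cite{swd}.

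\begin{lemma}\label{E1}
For $k\ge1$, with $\kappa^0=1$,
\begin{align}
x^k&=v-QA^\top p^k,\qquad Ax^k=y^k+(p^k-\kappa p^{k-1})/\alpha_{k-1},\label{I1}\\
p^k&=\sum\nolimits_{i=0}^{k-1}\kappa^{k-1-i}\alpha_i\,T_{k-1}\cdots T_i\,(Av-y^{i+1}),\label{I2}\\
p^{k+1}&=(I-T_k)p^k+\alpha_kT_kr^k,\label{I3}\\
v-x^{k+1}&=(I-S_k)(v-x^k)+G_kr^k.\label{I4}
\end{align}
Moreover, for $j\ge1$,
\begin{equation}\label{len}
\sum\nolimits_{k\ge j}\|A(x^{k+1}-x^k)\|\le C(\|p^j\|/\alpha_j+\tau_j),
\end{equation}
and $(x^k,y^k)$ converges to a feasible point $(x^\infty,Ax^\infty)$.
\end{lemma}

\begin{proof}
The optimality condition of \eqref{A2} is $D^\top(Dx^{k+1}-b)+A^\top p^{k+1}=0$. Together with \eqref{A3}, this gives \eqref{I1}. Inserting $Ax^{k+1}=Av-Hp^{k+1}$ in \eqref{A3}, we get
\[
p^{k+1}=T_k\big(\kappa p^k+\alpha_k(Av-y^{k+1})\big),\qquad k\ge0,
\]
and hence \eqref{I2}. For $k\ge1$, substituting $y^{k+1}=Av-Hp^k+\kappa p^k/\alpha_k-r^k$ gives \eqref{I3}. Applying $QA^\top$ gives \eqref{I4}.

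By \eqref{I3}, we have $\|p^{k+1}\|\le\|p^k\|+\sqrt2\alpha_k\tau_k$ and $A(x^{k+1}-x^k)=(I-T_k)(p^k/\alpha_k-r^k)$. Summing geometric series yields \eqref{len}. All $x^k$ with $k\ge1$ have the same mean, so $x^k$ converges. Finally, $y^{k+1}-Ax^k=\kappa p^k/\alpha_k-r^k\to0$.
\end{proof}

Next we separate the noise. Let $\bar x^k,\bar p^k,\bar u^k$ be generated by the linear steps \eqref{A2}--\eqref{A3} with data $\xi$ and all $y^k$ set to zero. Put
\[
\tilde x^k=x^k-\bar x^k,\qquad\tilde p^k=p^k-\bar p^k,\qquad\tilde u^k=u^k-\bar u^k,\qquad\tilde r^k=\tilde u^k-y^{k+1}=r^k-\bar u^k .
\]
The proof of \eqref{I1}--\eqref{I4} did not use \eqref{A1}. By linearity, these identities therefore hold for the variables with a tilde, with $x^*$ in place of $v$ and the same $y^k$.

\begin{lemma}\label{E2}
With probability at least $1-Ce^{-cL^2}$,
\begin{equation}\label{noise}
\|A\bar x^k\|_\infty+\|\bar p^k\|_\infty/\alpha_k\le Lh\ell_k^{-s-1}\qquad\text{for all }k\ge1 .
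\end{equation}
Let $w$ be $D^{-1}\xi$ minus its mean. Then $\E\|S_kw\|^2\le Ch^2\ell_k^{-2s}$ and $\E\|\bar x^k\|^2\le Ch^2(1+\ell_k^{-2s})$.
\end{lemma}

\begin{proof}
By \eqref{I1} and \eqref{I2}, the symbols of $\xi\mapsto\bar p^k/\alpha_k$ and $\xi\mapsto A\bar x^k$ are bounded by
\[
C\sqrt\eta/(1+\alpha_k\eta)\le C\min\{|\omega|^s,\ell_k^{-2s}|\omega|^{-s}\}.
\]
Since $s>1$, \eqref{var} shows that each entry has variance at most $Ch^2\ell_k^{-2s-2}$. A union bound handles the $O(L)$ indices with $N^{-C}\le\ell_k\le N^C$. For the other indices, on the event $\|\xi\|_\infty\le L$, the left side of \eqref{noise} is at most $CNL\min\{N^s,\ell_k^{-2s}\}$. This suffices if the exponent $C$ was chosen large enough.

At $\omega\ne0$, the symbols of $\xi\mapsto S_kw$ and $\xi\mapsto\bar x^k$ are bounded by $C|\omega|^\nu/(1+\alpha_k\eta)$. The remaining claims follow from \eqref{var}.
\end{proof}

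\subsection{The case of $\ell_q$ regularizers: upper bounds}

In this subsection $J$ is an index such that
\begin{equation}\label{star}
h\le\ell_0<\ell_J\le1,\qquad 2Lh\ell_k^{-s-1}\le\tau_k\le N^{s+1}\quad(0\le k\le J).
\end{equation}
In particular $J=O(L)$. We write $B=\|x^*\|_\infty$ and $V=\|Ax^*\|_1$.

\begin{lemma}\label{E3}
Let \eqref{star} hold and let $0\le i<k\le J$.
\begin{itemize}
\item[(i)] Any product $F_{k-1}\cdots F_i$ with $F_l\in\{T_l,I-T_l\}$ has norm $\lesssim1$ on $\ell_1$.
\item[(ii)] At $t\ne0$, the kernel of $T_{k-1}\cdots T_i$ has size $\lesssim\ell_k^{2s}|t|^{-2-2s}$.
\item[(iii)] The kernel of $S_{k-1}\cdots S_i$ has size $\lesssim\ell_k^{-2}(1+|t|/\ell_k)^{-2-2s}$. Also $\|AS_{k-1}\cdots S_ix^*\|_\infty\lesssim B/\ell_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\ell_l\le1$, we have $1+\alpha_l\eta\asymp(1+\ell_l\om)^{2s}$ on $\mathbb R^2$. Also $I-\hat T_l=\alpha_l\hat H/(1+\alpha_l\eta)$, and the derivatives of order $\beta$ of $\hat H$ and $\eta$ are $O(\om^{2s-|\beta|})$. Hence, for $|\beta|\le n$,
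\begin{align*}
|\partial^\beta(I-\hat T_l)|+|\partial^\beta(1-\hat S_l)|&\le C\om^{-|\beta|}\min\{1,(\ell_l\om)^{2s}\},\\
|\partial^\beta\hat S_l|&\le C\om^{-|\beta|}(1+\ell_l\om)^{-2s}.
\end{align*}
When a product is differentiated at most $n$ times, there are at most $CJ^n$ terms. In each of them at most $n$ factors are differentiated, and the others have spectral norm at most one. So (i) follows from Lemma~\ref{ker} with $a=0$.

For (ii), write $I-T_{k-1}\cdots T_i=\sum_{l=i}^{k-1}(I-T_l)T_{l-1}\cdots T_i$ and use Lemma~\ref{ker} with $a=2s$. The same tail bound holds for $S_{k-1}\cdots S_i$, whose kernel is also at most $\sum_\omega\hat S_{k-1}\le C\ell_k^{-2}$. The last claim follows from the case $a=0$, because $\om(1+\ell_k\om)^{-2s}\le1/\ell_k$.
\end{proof}

The following lemma is the key step. It shows that the residuals grow by no more than a logarithmic factor over the whole run.

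\begin{lemma}\label{E4}
Let \eqref{noise} and \eqref{star} hold. Then, for $1\le k\le J$,
\[
\|\tilde r^k\|_1\lesssim V,\qquad\|\tilde r^k\|_\infty\lesssim\min\{\tau_k,B/\ell_k\}.
\]
\end{lemma}

\begin{proof}
We have $\|\bar u^k\|_\infty\le\tau_k/2$. In an entry where $y^{k+1}=0$, we have $\tilde r^k=\tilde u^k$. In an entry where $y^{k+1}\ne0$, we have $|u^k|\ge\tau_k$, and so $|\tilde u^k|\ge\tau_k/2$. By Proposition~\ref{thr}, it follows that entrywise
\begin{equation}\label{pw}
|\tilde r^k|\le\tfrac32\tau_k,\qquad|\tilde r^k|\le3|\tilde u^k|,\qquad|y^{k+1}|\le2|\tilde u^k| .
\end{equation}
Let $X$ and $Y$ be the maxima of $\|\tilde r^k\|_1$ and $\|y^{k+1}\|_1$ over $1\le k\le J$.

First we bound $Y$ in terms of $X$. Since $\tilde p^1=\alpha_0T_0Ax^*$, we may set $\tilde r^0:=Ax^*$ and solve \eqref{I3} as
\[
\tilde p^k=\sum\nolimits_{i=0}^{k-1}\alpha_i(I-T_{k-1})\cdots(I-T_{i+1})T_i\tilde r^i .
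\]
Now $\tilde u^k=Ax^*-H\tilde p^k+\kappa\tilde p^k/\alpha_k$ and $\alpha_iHT_i=I-T_i$. Lemma~\ref{E3}(i) and \eqref{pw} therefore give
\begin{equation}\label{Y}
Y\lesssim V+X .
\end{equation}

Next we estimate $\tilde u^k$ away from the pixels that have already passed a threshold. Let $R\ge1$, to be chosen below, and put
\[
\Omega_k=\{t:\ y^i(t)\ne0\text{ for some }1\le i\le k\},\qquad U_k=\{t:\ \mathrm{dist}(t,\Omega_k)\le R\ell_k\}.
\]
Both sets are empty for $k=1$. Let $\pi_k(t)=\ell_k^{-2}(1+|t|/\ell_k)^{-2-\nu}$, so that $\|\pi_k\|_1\le C$. For $|t|>R\ell_k$ we have $\ell_k^{2s}|t|^{-2-2s}\le CR^{-2-\nu}\pi_k(t)$. Express $\tilde u^k$ by \eqref{I1} and \eqref{I2}. Apply Lemma~\ref{E3}(ii) to the terms containing $y^i$. On the terms containing $Ax^*$, each $T_l$ acts componentwise as $S_l$, so Lemma~\ref{E3}(iii) applies. Outside $U_k$ we obtain
\[
|\tilde u^k|\le\Phi_k:=CL^C\,\pi_k*\Big(|Ax^*|+R^{-2-\nu}\sum\nolimits_{i\le k}|y^i|\Big),
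\]
with constants independent of $R$. In particular,
\begin{equation}\label{Z}
Z:=\max_{1\le k\le J}\|\Phi_k\|_1\lesssim V+R^{-2-\nu}Y .
\end{equation}

We now show that $U_k$ is small. Let $\Sigma_k$ be a maximal subset of $\{\Phi_k\ge\tau_k/2\}$ whose points are more than $\ell_k$ apart. Like $\pi_k$, the function $\Phi_k$ changes by a bounded factor over a distance $\ell_k$. Hence
\[
\#\Sigma_k\le CZ/(\ell_k^2\tau_k).
\]
A point of $\Omega_{k+1}$ outside $U_k$ satisfies $\Phi_k\ge\tau_k/2$, and so lies within $\ell_k$ of $\Sigma_k$. By induction, $U_k$ lies within $R(\ell_1+\dots+\ell_k)\le CR\ell_k$ of $\bigcup_{i<k}\Sigma_i$. Since $\theta\ge2$, the sequence $\ell_i^2\tau_i$ is nonincreasing. The measure of $U_k$ is therefore at most
\[
CR^2\ell_k^2\sum\nolimits_{i<k}\frac{Z}{\ell_i^2\tau_i}\le\frac{CJR^2Z}{\tau_k}.
\]
Use the first bound of \eqref{pw} on $U_k$ and the second on its complement. With \eqref{Y} and \eqref{Z}, this gives
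\[
X\lesssim R^2Z\lesssim R^2V+R^{-\nu}X .
\]
If $R$ is a sufficiently large power of $L$, the last term is absorbed. Thus $X\lesssim V$.

Finally, as long as $y^1=\dots=y^k=0$, formulas \eqref{I1}, \eqref{I2} and Lemma~\ref{E3}(iii) give $\|\tilde u^k\|_\infty\lesssim B/\ell_k$. If $j\le J$ is the first index with $y^{j+1}\ne0$, then $\tau_j\le2\|\tilde u^j\|_\infty\lesssim B/\ell_j$. Since $\ell_k\tau_k$ decreases, $\tau_k\lesssim B/\ell_k$ for all $k\ge j$. In both ranges, the second claim follows from \eqref{pw}.
\end{proof}

\begin{lemma}\label{E5}
If \eqref{star} holds and $B\le1$, then
\[
\E\sup_{k\ge J}\|x^k-x^*\|^2\lesssim VB\ell_0+V\max_{k\le J}\min\{B\ell_k,\ell_k^2\tau_k\}+\ell_J^2\tau_J^2 .
\]
\end{lemma}

\begin{proof}
Let $d^k$ be $x^k-x^*$ minus its mean, which is also the mean of $\bar x^J$. By \eqref{I4},
\[
d^{k+1}=(I-S_k)d^k+S_kw-G_kr^k .
\]
Together with \eqref{G}, this gives
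\[
\sup_{k\ge J}\|x^k-x^*\|\le\|\tilde x^J-x^*\|+2\|\bar x^J\|+\sum\nolimits_{k\ge J}\|S_kw\|+C\ell_J\tau_J .
\]
By Lemma~\ref{E2} and Minkowski's inequality, the two middle terms have second moments at most $Ch^2\ell_J^{-2s}\le C\ell_J^2\tau_J^2$. For the first term, note that $\tilde x^1=S_0x^*$. Hence \eqref{I4} yields
\begin{equation}\label{err}
\|\tilde x^J-x^*\|\le\|x^*-S_0x^*\|+C\sum\nolimits_{k=1}^{J-1}\ell_k\|\tilde r^k\| .
\end{equation}
The kernel of $S_0$ has integral one, and $\|x^*-x^*(\cdot-t)\|^2\le2BV|t|$. So Lemma~\ref{E3}(iii) gives $\|x^*-S_0x^*\|^2\lesssim VB\ell_0$. On the event \eqref{noise}, Lemma~\ref{E4} gives
\[
\ell_k^2\|\tilde r^k\|^2\le\ell_k^2\|\tilde r^k\|_1\|\tilde r^k\|_\infty\lesssim V\min\{B\ell_k,\ell_k^2\tau_k\}.
\]
Off this event, the right side of \eqref{err} is at most $N^C(1+\|\xi\|)$, because $\tilde r^k=r^k-\bar u^k$. By the Cauchy--Schwarz inequality, its contribution to the second moment is $O(h^2)$, and $h\le\ell_J\tau_J$.
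\end{proof}

\begin{theorem}\label{T1}
Choose $\alpha_0$ and $\lambda$ so that $\ell_0=N^{-\gamma_q}$ and $\tau_0=L^2/\ell_0$. Then $x^k$ converges, and there is a deterministic $J=O(\log N)$ such that
\[
\sup_{x^*\in\mathcal B}\ \E\sup_{J\le k\le\infty}\|x^k-x^*\|^2\le C(\log N)^CN^{-\gamma_q}.
\]
In particular, the exponent is $1/(1+\nu)$ whenever $\max(0,1-\nu)\le q\le q_*$.
\end{theorem}

\begin{proof}
Convergence was proved in Lemma~\ref{E1}. Let $J$ be the first index with $\ell_J\ge\ell_0^{1-1/(2\theta-2)}$. Then $\ell_J\le C\ell_0^{1/2}$ and $\ell_J\tau_J\asymp L^2\ell_0^{1/2}$. The sequence $\ell_k^{s+1}\tau_k$ is monotone. It equals $L^2\ell_0^s$ at $k=0$, and it is of order $L^2\ell_0^{s+1/2-s/(2\theta-2)}$ at $k=J$. By \eqref{gam2}, both values are at least $cL^2h$. So \eqref{star} holds for large $N$. Since $\ell_k^2\tau_k\le\ell_0^2\tau_0=L^2\ell_0$, each term in Lemma~\ref{E5} is $\lesssim\ell_0$.
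\end{proof}

At the critical exponent, the iteration may start from the scale of one pixel.

\begin{theorem}\label{T2}
Let $q=q_*$, $\ell_0=h$ and $\tau_0=2LN^s$. There is a deterministic $J=O(\log N)$ such that, for every image with $\|x^*\|_\infty\le1$,
\[
\E\sup_{J\le k\le\infty}\|x^k-x^*\|^2\lesssim\|Ax^*\|_1\,\|x^*\|_\infty^{\nu/(1+\nu)}\,N^{-1/(1+\nu)}+N^{-2}.
\]
\end{theorem}

\begin{proof}
Here $\theta=s+1$, so $\tau_k=2Lh\ell_k^{-s-1}$ for all $k$. Let $J$ be the last index with $\ell_J\le1$. Then \eqref{star} holds and $\ell_J\tau_J\lesssim h$. Both $Bh$ and $\min\{B\ell_k,h\ell_k^{1-s}\}$ are at most $B^{1-1/s}h^{1/s}$. Now apply Lemma~\ref{E5}.
\end{proof}

\begin{remark}
The proofs use the regularizer only through Proposition~\ref{thr} and the law $\tau_k\propto\ell_k^{-\theta}$. Soft thresholding can follow the same law if $\lambda$ is changed at every step. For a fixed model \eqref{p1}, the law is determined by $q$.
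\end{remark}

\subsection{The case of $\ell_q$ regularizers: lower bounds}

All our lower bounds use images made of many small spots. Fix $0<\gamma\le1/s$ and put $\ell=N^{-\gamma}$. Take a nonzero smooth function $\chi_0$ supported in $(-\frac12,\frac12)^2$, and define on $\Gamma$
\[
\phi_1=\ell^nA_1^{n-1}[\chi_0(\cdot/\ell)],\qquad\phi=A_1\phi_1 .
\]
Since $h/\ell\to0$, both functions are supported in $\{|t|\le\ell\}$ for large $N$. Comparing differences with derivatives gives
\[
\|\phi_1\|_\infty\le C\ell,\quad\|\phi\|_\infty\le C,\quad\|A\phi\|_1\le C\ell,\quad\|\phi\|\asymp\ell,\quad
|\hat\phi(\omega)|\le C\ell^2\min\{(\ell|\omega|)^n,(\ell|\omega|)^{-n}\}.
\]
Let $N_0\asymp\ell^{-1/2}$ be a power of two, let $\mathcal C=(N_0^{-1}\mathbb Z/\mathbb Z)^2$, and put
\[
x^\circ=c_0\sum\nolimits_{a\in\mathcal C}\phi(\cdot-a).
\]
We fix $c_0$ so small that this image lies in $\mathcal B$, even if the signs of the spots are changed. Its Fourier transform equals $c_0N_0^2\hat\phi$ on $N_0\mathbb Z^2$ and vanishes elsewhere. Summing the bound on $\hat\phi$, we get
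\begin{equation}\label{spot}
\|x^\circ\|^2\asymp\ell,\qquad\|D\phi\|^2\le C\ell^{2s},\qquad\|Dx^\circ\|^2\le C\ell^{2s-1},\qquad
\sum_{\omega\ne0}|\widehat{x^\circ}(\omega)||\omega|^{1-\theta}\le C\ell^{\theta-1}.
\end{equation}

The next bound is the discrete counterpart of the one in \cite{am}. Its proof is Assouad's argument.

\begin{proposition}\label{mm}
Every estimator $x(b)$ satisfies $\sup_{x^*\in\mathcal B}\E\|x(b)-x^*\|^2\ge cN^{-1/(1+\nu)}$.
\end{proposition}

\begin{proof}
Take $\gamma=1/s$ and give the spots independent random signs. Given all the other signs, finding one sign means distinguishing two Gaussian laws at standardized distance $2c_0\|D\phi\|/(\sigma h)\le C$. So the sign of $\ip{x(b)}{\phi(\cdot-a)}$ is wrong with probability at least $c$. Each wrong sign costs at least $c_0^2\|\phi\|^2$ in squared error, and the spots have disjoint supports. The average risk is thus at least $cN_0^2\ell^2\ge c\ell$.
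\end{proof}

For the sharper bounds, put $M=L(N\sqrt\ell)^{1/s}$, and let $P$ be the orthogonal projection onto the frequencies $M\le|\omega|\le2M$. Then $M\to\infty$ and $M=o(N)$, so $\|P\xi\|\asymp hM$ with probability tending to one. If $q>q_*$ and $\gamma>\gamma_q$, then \eqref{gam2} gives
\[
(\ell M)^s=L^s\ell^{\,s/(2\theta-2)+1/\gamma_q-1/\gamma}.
\]
In that case there is $\delta>0$ such that, for large $N$,
\begin{equation}\label{M}
hM^s=L^s\sqrt\ell,\qquad(\ell M)^{\theta-1}\le N^{-\delta}\sqrt\ell .
\end{equation}

\begin{theorem}\label{T3}
Let $q_*<q\le1$, $\gamma_q<\gamma\le1/s$ and $x^*=x^\circ$. With probability tending to one, uniformly in $\lambda,\alpha_0>0$,
\[
\inf_{k\ge0}\|x^k-x^\circ\|^2\ge\tfrac14\|x^\circ\|^2\ge cN^{-\gamma}.
\]
\end{theorem}

\begin{proof}
We work on the event where \eqref{noise} holds and $\|P\xi\|\asymp hM$. Suppose that $\|x^k-x^\circ\|<\frac12\|x^\circ\|$ for some $k$. Then $k\ge1$ and $\ip{x^k}{x^\circ}\ge c\ell$. Since $x^\circ=A_1f$ with $\|f\|\le C\ell^{3/2}$, we obtain the first of the two bounds
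\begin{equation}\label{two}
\|Ax^k\|\ge c\ell^{-1/2},\qquad\|P(v-x^k)\|\ge\|PD^{-1}\xi\|-C\sqrt\ell\ge chM^s .
\end{equation}
The second follows from \eqref{M}.

Let $j$ be the first index in $[1,k)$ with $y^{j+1}\ne0$, or $j=k$ if there is none. Then $y^1=\dots=y^j=0$. By \eqref{I1} and \eqref{I2}, the fields $A\tilde x^j$ and $\tilde p^j/\alpha_j$ arise from $x^\circ$ through symbols bounded by $C|\omega|/(1+\alpha_j\eta)\le C|\omega|(\ell_j|\omega|)^{-\theta}$. So \eqref{noise} and \eqref{spot} give
\[
\|Ax^j\|_\infty+\|p^j\|_\infty/\alpha_j\lesssim\Theta:=\ell^{\theta-1}\ell_j^{-\theta}+h\ell_j^{-s-1}.
\]
If $j<k$, then also $\tau_j\le\|u^j\|_\infty\lesssim\Theta$. In either case, \eqref{len} and \eqref{two} imply $\ell^{-1/2}\lesssim\Theta$.

We claim that $1\lesssim\ell_jM$. We may assume $\ell_jM<1$. Put
\[
\Theta'=M^{-1}(\ell_jM)^\theta\Theta=(\ell M)^{\theta-1}+hM^s(\ell_jM)^{\theta-s-1}.
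\]
Since $\theta\le2s$, formulas \eqref{I1} and \eqref{G} give
\[
\|P(v-x^j)\|\le CM^{2s-1}\|p^j\|\lesssim\Theta',\qquad
\|PG_ir^i\|\lesssim\Theta'\min\{1,(\ell_iM)^{-\theta}\}\quad(j\le i<k).
\]
Now iterate \eqref{I4}. While $\ell_iM\le c$ we have $\|P(I-S_i)\|\le\frac12$, and afterwards the bounds on $PG_ir^i$ are geometrically summable. Thus $\|P(v-x^k)\|\lesssim\Theta'$, and \eqref{two} gives $hM^s\lesssim\Theta'$. By \eqref{M}, the first term of $\Theta'$ is at most $N^{-\delta}hM^s$. Since $\theta>s+1$, the claim follows.

Consequently,
\[
\ell^{-1/2}\lesssim\Theta\lesssim M\big((\ell M)^{\theta-1}+hM^s\big)\lesssim M\sqrt\ell .
\]
This says that $1\lesssim\ell M$, which contradicts \eqref{M} for large $N$.
\end{proof}

\subsection{The case of convex regularizers}

Let $\mathcal K$ be the class of convex functions $\Psi:\mathbb R^2\to\mathbb R$ that are invariant under sign changes and exchange of the coordinates. It contains the anisotropic and isotropic TV, Huber and quadratic regularizers, with arbitrary weights. No growth condition is imposed. Put
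\[
x_\Psi=\arg\min_x\ \tfrac12\|Dx-b\|^2+\int\Psi(Ax).
\]
We show that a convex regularizer strong enough to suppress the noise also erases the spots.

\begin{theorem}\label{T4}
Let $\gamma_1<\gamma\le1/s$ and $x^*=x^\circ$. With probability tending to one,
\[
\inf_{\Psi\in\mathcal K}\|x_\Psi-x^\circ\|^2\ge c\|x^\circ\|^2\asymp N^{-\gamma}.
\]
\end{theorem}

\begin{proof}
We use \eqref{M} with $\theta=2s$. It gives $\ell M\le1$ and
\[
\Lambda_0:=hM^{-\nu}\ge N^\delta\ell^{2s-1}.
\]
Let $K=N^{\delta'}$, where $0<\delta'<\min\{\gamma/2,\delta/(2\nu+4)\}$. Let $W$ be convolution with an even probability kernel that is supported in $\{|t|\le K\ell\}$ and has discrete gradient at most $C(K\ell)^{-3}$. The symbol of $\Pi=(I-W)^n$ is at most $C\min\{1,(K\ell|\omega|)^n\}$. Put $\zeta=A(A^\top A)^\dagger\Pi D^\top\xi$. Write $\xi=\xi'+\xi''$, where $\xi'$ contains the frequencies $|\omega|\le M$. By \eqref{var}, with probability tending to one,
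\begin{gather*}
\|P\xi\|\asymp hM,\qquad\|\xi'\|\lesssim hM,\qquad\|D^\top\xi''\|\lesssim hM^{1-\nu}+h^\nu,\\
\|AD^{-1}P\xi\|_\infty\lesssim hM^{s+1},\qquad\|\zeta\|_\infty\lesssim h(K\ell)^\nu .
\end{gather*}
This event does not depend on $\Psi$, and the rest of the proof is deterministic.

Let $x=x_\Psi$ and $d=x-x^\circ$. Suppose that $\|d\|\le\varepsilon\|x^\circ\|$, where the constant $\varepsilon\le1/4$ will be chosen last. Put $g=Ax$. There is a field $z$ with $z(t)\in\partial\Psi(g(t))$ and
\begin{equation}\label{opt}
A^\top z=D^\top(\xi-Dd).
\end{equation}
Normalize $\Psi(0)=0$, and set $\psi(a)=\Psi(a,0)$ and $e=z\cdot g$. Convexity and symmetry give $e\ge\Psi(g)\ge\psi(|g|)\ge0$. The subgradient inequality at $\pm a\mathbf e_i$ gives $a|z|\le e+\psi(a)$ for $a\ge0$. Let $g_0=c_1/\ell$ and $\Lambda=\psi(g_0)/g_0$, where $c_1$ is a constant fixed in Step 2. Then
\begin{equation}\label{cvx}
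|z|\le\Lambda+e/g_0,\qquad|z(t)||g(t')|\le e(t)+e(t'),\qquad\Lambda|g|\le e+\Lambda g_0 .
\end{equation}

\emph{Step 1: the slope $\Lambda$ is large.} By \eqref{opt} and \eqref{spot},
\begin{align*}
\int e=\ip{b-Dx}{Dx}&\le\tfrac14\|Dx^\circ+\xi'\|^2+\|D^\top\xi''\|\|x\|\\
&\lesssim\ell^{2s-1}+h^2M^2+\sqrt\ell\,hM^{1-\nu}+\sqrt\ell\,h^\nu .
\end{align*}
By \eqref{M}, the two middle terms are $\lesssim\Lambda_0M\sqrt\ell$. Since $h\le\ell^s$ and $\nu^2-\nu+\frac12\ge\frac14$, we also have $\ell^{3/2}h^\nu\le\ell^{2s-1}\ell^{1/4}$. Therefore $\ell\int e\lesssim\ell^{1/4}\Lambda_0$. On the other hand, testing \eqref{opt} with $D^{-1}P\xi$ gives
\[
\ip{z}{AD^{-1}P\xi}\ge\|P\xi\|\big(\|P\xi\|-CM^{-\nu}\sqrt\ell\big)\ge ch^2M^2 .
\]
Hence $\Lambda_0\lesssim\int|z|\le\Lambda+\int e/g_0$. For large $N$ we conclude that
\begin{equation}\label{Lam}
N^\delta\ell^{2s-1}\lesssim\Lambda,\qquad\int e\le\Lambda/\ell .
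\end{equation}

\emph{Step 2: a recovered spot carries energy.} Divide $\Gamma$ into $N_0^2$ congruent square cells around the points of $\mathcal C$. We have $\|\Pi D^\top D\|\le C(K\ell)^{2\nu}$. By Markov's inequality, there is a cell on which
\begin{equation}\label{cell}
\int_{\rm cell}d^2\le3\varepsilon^2c_0^2\|\phi\|^2,\qquad\int_{\rm cell}(\Pi D^\top Dd)^2\le C(K\ell)^{4\nu}\ell^2 .
\end{equation}
Take its center as the origin. Put $\mathcal Q_j=\{|t|\le jK\ell\}$ and $E_j=\int_{\mathcal Q_j}e$. By \eqref{cell},
\[
\tfrac12c_0\|\phi\|^2\le\ip{x}{A_1\phi_1}\le C\ell\int_{|t|\le2\ell}|g| .
\]
So the last integral is at least $c_2\ell$, where $c_2$ does not depend on $\varepsilon$ or $c_1$. Choose $c_1=c_2/50$. The set $\{|t|\le2\ell\}$ has measure at most $25\ell^2$, and the third inequality in \eqref{cvx} yields
\begin{equation}\label{low}
E_1\ge\tfrac12c_2\Lambda\ell .
\end{equation}

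\emph{Step 3: the data cannot supply this energy.} We prove an inequality of Caccioppoli type. For every fixed $j\ge1$ and large $N$,
\begin{equation}\label{cac}
E_j\le C_j\varepsilon\Lambda\ell+C_jK^{-1}E_{j+n+2},
\end{equation}
where $C_j$ does not depend on $\varepsilon$ or $\Psi$.

Since $K\ell=o(\sqrt\ell)$, the squares involved lie in the chosen cell. By \eqref{cell}, $\int_{\rm cell}x^2\le C\ell^2$ and $\int_{\mathcal Q_{j+3}}|x|\le C_j\varepsilon K\ell^2$ for large $N$. Take a cutoff $0\le\chi\le1$ that equals one on $\mathcal Q_j$, vanishes outside $\mathcal Q_{j+1}$ and has $|A\chi|\le C/(K\ell)$. For $f=\chi x$ we have $Af=\chi g+g'$, where $g_i'(t)=A_i\chi(t)\,x(t+h\mathbf e_i)$. Thus
\[
E_j\le\int\chi e=\ip{z}{A\Pi f}+\ip{z}{A(f-\Pi f)}-\ip{z}{g'} .
\]

By \eqref{opt}, the first term equals $\ip{\zeta}{Af}-\ip{\Pi D^\top Dd}{f}$. By \eqref{cvx}, $\|Af\|_1\le2E_{j+1}/\Lambda+C_jK^2\ell$. By \eqref{Lam} and the choice of $K$, both $\|\zeta\|_\infty$ and $K^{2\nu}\ell^{2s-1}$ are at most $K^{-3}\Lambda$ for large $N$. Using \eqref{cell} and $\|f\|\le C\ell$, we bound the first term by $C_j(E_{j+1}+\Lambda\ell)/K$.

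For the second term, note that $f-\Pi f$ is a fixed linear combination of $Wf,\dots,W^nf$. Its gradient is supported in $\mathcal Q_{j+n+2}$ and satisfies
\[
\|A(f-\Pi f)\|_1\le\frac{C\|f\|_1}{K\ell}\le C_j\varepsilon\ell,\qquad
\|A(f-\Pi f)\|_\infty\le\frac{C\|f\|_1}{(K\ell)^3}\le\frac{C_jg_0}{K}.
\]
The first inequality in \eqref{cvx} bounds this term by the right side of \eqref{cac}.

For the third term, let $x_{\rm av}(t)$ be the mean of $x$ over the square of radius $\ell$ about $t$. Then $|x_{\rm av}|\le C$ on $\mathcal Q_{j+2}$, and $\int_{\mathcal Q_{j+2}}|x_{\rm av}|\le C_j\varepsilon K\ell^2$. Summing differences along lattice paths gives
\[
|x(t+h\mathbf e_i)-x_{\rm av}(t)|\le C\ell\,(\pi*|g|)(t)
\]
for a probability kernel $\pi$ supported in $\{|t|\le2\ell\}$. The first two inequalities in \eqref{cvx} now give
\[
|\ip{z}{g'}|\le\frac{C}{K\ell}\int_{\mathcal Q_{j+2}}\Big(\Lambda|x_{\rm av}|+\frac{e}{g_0}+\ell\,(e+\pi*e)\Big)\le C_j\varepsilon\Lambda\ell+\frac{CE_{j+3}}{K}.
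\]
This proves \eqref{cac}.

Finally, $K$ is a positive power of $N$, and $E_j\le\Lambda/\ell$ by \eqref{Lam}. Iterating \eqref{cac} a fixed number of times therefore gives $E_1\le(C_1\varepsilon+o(1))\Lambda\ell$, uniformly in $\Psi$. Since $\Lambda>0$, this contradicts \eqref{low} once $\varepsilon<c_2/(2C_1)$.
\end{proof}

\begin{remark}
The infimum in Theorem~\ref{T4} is taken after the noise is drawn, so $\Psi$ may depend on the data and on the true image. The theorem concerns least squares with a local gradient regularizer. It does not apply to convex multiscale estimators such as that of \cite{am}.
\end{remark}

\section{A demonstration example}

Following \cite{wxx}, we call the iteration HADMM when $q=1/2$ and SADMM when $q=1$. The $y$-step of HADMM is the half thresholding operator, which has a closed form \cite{xc}. Let $D=(I+A^\top A)^{-\nu/2}$. The table lists the exponents $\gamma$ in the worst-case mean squared error $N^{-\gamma+o(1)}$ over $\mathcal B$. The last column is exact for SADMM, and it is an upper limit for all the convex models of Theorem~\ref{T4}.

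\begin{center}
\begin{tabular}{c|c|c|c|c}
$\nu$ & $q$ proved optimal & minimax & HADMM & SADMM\\ \hline
$1/2$ & $[1/2,\,4/5]$ & $2/3$ & $2/3$ & $8/13$\\
$1$ & $[0,\,2/3]$ & $1/2$ & $1/2$ & $6/13$\\
$2$ & $[0,\,1/2]$ & $1/3$ & $1/3$ & $5/16$
\end{tabular}
\end{center}

More generally, Theorem~\ref{T1} and Proposition~\ref{mm} show that HADMM is minimax optimal, up to logarithms, for every $\nu\in[1/2,2]$.

Consider $\nu=1$ and $\rho=2$. Since $c_{1/2}=3/2$, the parameters of Theorem~\ref{T1} for HADMM are
\[
\alpha_0=N^{-2},\qquad\lambda=(2/3)^{3/2}(\log N)^3N^{-5/4},\qquad J=\lceil\tfrac35\log_2N\rceil .
\]
The total cost is $O(N^2\log^2N)$ operations. Now take the image $x^\circ$ with any $\gamma\in(6/13,1/2)$. The relative error $\|x^J-x^\circ\|/\|x^\circ\|$ of HADMM tends to zero in probability. With probability tending to one, the relative error of SADMM is at least $1/2$ at every iteration, and that of every $x_\Psi$ is bounded away from zero. These statements are asymptotic. We have not optimized the logarithmic factors, and we make no numerical claim for a particular image size.

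\section{Conclusion}

We have determined the error exponent of ADMM and of half-quadratic splitting with a geometrically increasing penalty, for $\ell_q$ deblurring with $q\ge1-\nu$. The exponent is minimax up to $q=2/(2+\nu)$ and deteriorates beyond it. For every $q<1$ in this range, it is better than that of any symmetric convex gradient regularizer. The guarantee concerns the computed iterates themselves, and we do not assert that their limit is a stationary point of \eqref{p1}.

The range $q<1-\nu$, which occurs only for $\nu<1$, remains open. Our kernel estimates also exclude Gaussian blurs, blurs with spectral zeros, and the random measurements used in \cite{wxx}. It would be interesting to know whether a suitable Bregman term restores the multiscale structure in these cases.

\end{document}
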